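\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Nsp}{\mathsf{N}}
\newcommand{\Rsp}{\mathsf{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{An Arithmetic Characterization of Observability and Filter
Stability for Elliptic Jump-Diffusions on a Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

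\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is the observability test that Kim and Mehta
derived from duality for hidden Markov models with white noise
observations. We prove that the test is exact, after taking closures, for
real-analytic elliptic diffusions on a compact manifold, and that no
algorithm can carry it out. For every recursively enumerable set $E$ of
integers there is an elliptic diffusion on a torus, with trigonometric
polynomial coefficients and one drift parameter $\lambda$, that is
unobservable exactly when $\lambda\in E$. It satisfies the
Hermann--Krener condition for every $\lambda$. For the larger class in
which coordinates may also be reset at random times, we find the exact
degrees of unsolvability: observability is $\Pi^0_2$-complete, and
filter stability for models with two ergodic classes is
$\Sigma^0_1$-complete. The main tool is a phase-tracking model whose
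controllable space can be computed explicitly.
\end{abstract}

\section{Introduction}

The subject of this paper is the problem of verifying observability for a
Markov process $X$ that is measured through a function $h$ in white
noise. The model is observable if the law of the measurements determines
the law of $X_0$. The definition is due to van Handel~\cite{vH09}, who
showed that on a compact state space it implies stability of the
nonlinear filter. He also pointed out that the property is hard to
verify outside three cases (linear models, finite state spaces and
invertible $h$), and called for explicit sufficient
criteria~\cite[Remark~1.3]{vH09}.

Kim and Mehta~\cite{KM19,KM22} identified observability with
controllability of a dual backward stochastic differential equation
(BSDE). This led them to a test in the style of Kalman's: form the
smallest space $\cC$ of functions that contains the constants and is
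invariant under the generator and under multiplication by $h$, and check
whether it is dense. On a finite state space the test is linear algebra,
and so is the criterion for filter stability~\cite{vH09,Me26}. For an
ordinary differential equation (ODE) it is a pointwise condition of
Hermann--Krener type~\cite{HK77}, which is decidable for polynomial
systems~\cite{In77,KO13}.

Three questions arise for diffusions. Is the test correct? Does it
reduce to a pointwise condition? Can it, or any equivalent criterion, be
checked? We answer these questions for elliptic models.
Table~\ref{tb:summary} places the answers next to the classical ones.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{The observability test in four model classes. In the last
three, the data are rational trigonometric polynomials on a torus.}
\label{tb:summary}
\begin{tabular}{p{0.19\textwidth}p{0.12\textwidth}p{0.1\textwidth}p{0.21\textwidth}p{0.22\textwidth}}
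 & \textbf{Finite state} & \textbf{ODE} & \textbf{Elliptic diffusion}
 & \textbf{With resets}\\ \hline
Test is exact & yes & yes & yes (Thm.~\ref{thm:exact})
 & yes (Thm.~\ref{thm:exact})\\ \hline
Hermann--Krener condition suffices & -- & yes
 & no (Thm.~\ref{thm:diffusion}) & no (Thm.~\ref{thm:diffusion})\\ \hline
Observability & decidable & decidable
 & undecidable (Cor.~\ref{cor:undecidable})
 & $\Pi^0_2$-complete (Thm.~\ref{thm:degree})\\ \hline
Filter stability, two ergodic classes & decidable & --
 & not settled here & $\Sigma^0_1$-complete (Thm.~\ref{thm:degree})\\ \hline
\end{tabular}
\end{table}

The paper makes three contributions:
\begin{enumerate}
\item The test is necessary and sufficient for real-analytic elliptic
diffusions on a compact manifold. The equivalence is stated in general
in~\cite[Theorem~2]{KM19}, but on an infinite state space its necessity
half requires a regularity hypothesis (Remark~\ref{rm:smooth}).
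\item Observability is undecidable for elliptic diffusions with rational
trigonometric polynomial coefficients on a torus of fixed dimension.
This holds even for reversible diffusions in which any two initial
\emph{states} are distinguishable, the property studied in~\cite{Ma23}.
The obstruction is an exact cancellation between mixtures of states.
\item If random resets of the coordinates are allowed, observability is
$\Pi^0_2$-complete. It then cannot be decided even with an oracle for
the halting problem. In the same class, filter stability for two ergodic
classes is equivalent to the halting problem.
\end{enumerate}

Undecidability is familiar in control theory for piecewise linear and
hybrid systems~\cite{BT00}. It is also known for the stability of
constrained random walks~\cite{Ga02} and of homogeneous polynomial
vector fields~\cite{SLL26}. By comparison, the diffusions in (ii) are
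analytic and uniformly ergodic, and the same question without process
noise is decidable.

Several ideas are borrowed. Denef and Lipshitz~\cite{DL84} encoded
Diophantine equations in the action of differential operators on
monomials. Our phase-tracking model rests on an intertwining in the
sense of Rogers and Pitman~\cite{RP81}, and its Brownian output is
analogous to the Burke-type theorems of~\cite{OY01}. The proof of (i)
adapts the method of quasi-analytic vectors~\cite{Nu65}. The reduction
of filter stability to the identification of the ergodic class
follows~\cite{BCL04}.

Sec.~\ref{sec:background} recalls why the classical tests terminate.
Sec.~\ref{sec:model} introduces the models, and Sec.~\ref{sec:main}
states the results. Sec.~\ref{sec:example} works out a three-dimensional
example, and Sec.~\ref{sec:conclusion} lists what remains open. The
proofs are collected in the Appendix.

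\section{Background: Tests that terminate}\label{sec:background}

For a generator $\cA$ and a smooth function $h=(h_1,\dots,h_m)$, set
\begin{equation}\label{eq:C}
\cC:=\operatorname{span}\big\{\cA^{j_1}h_{i_1}\cA^{j_2}h_{i_2}\cdots
\cA^{j_n}h_{i_n}1:\ n\ge0,\ j_1,\dots,j_n\ge0\big\},
\end{equation}
where each $h_i$ acts by multiplication. Since $\cA1=0$, this is the
space of~\cite[Theorem~2]{KM19}.

\medskip\noindent\textbf{Finite state space:}
The spans of the words of bounded length form an increasing chain in
$\R^d$. The chain is constant after at most $d$ steps, and the test is a
rank computation.

\medskip\noindent\textbf{Deterministic dynamics:}
If $\cA$ is a vector field, the Leibniz rule shows that $\cC$ is the
algebra generated by the functions $\cA^jh_i$. By the Stone--Weierstrass
theorem, it is dense if and only if it separates points. For polynomial
data, the ideals generated by $\cA^jh_i(x)-\cA^jh_i(x')$, $j\le n$,
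stabilize by the Hilbert basis theorem. The Leibniz rule makes the first
repetition final, and Tarski's procedure then decides whether points are
separated.

\medskip
For a diffusion, $\cC$ is in general neither finite-dimensional nor an
algebra, so neither argument applies.

\section{Problem Formulation}\label{sec:model}

\subsection{Model \& notation}

The state $X$ is a Feller process on a compact space $\bS$, with
generator $\cA$ and semigroup $P_t$. The observation is
\[
Z_t=\int_0^t h(X_\tau)\ud\tau+W_t,
\]
where $W$ is an $m$-dimensional Wiener process independent of $X$. For a
prior $\mu$, we write $\mathsf P^\mu$ for the law of $(X,Z)$ and
$\pi^\mu_t$ for the nonlinear filter.

\medskip\noindent\textbf{Notation:}
$\T=\R/2\pi\Z$. Integrals over tori use the normalized Haar measure, and
$^*$ denotes the corresponding adjoint. We write
$e_k(\theta)=e^{\ii k\cdot\theta}$. Function spaces are complexified
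when convenient.

\begin{definition}\label{def:trig}
A \emph{trigonometric generator} on $\T^d$ is an operator
\begin{equation}\label{eq:gen}
\cA f(x)=\sum_{i,j}a_{ij}(x)\partial_i\partial_jf(x)
+\sum_ib_i(x)\partial_if(x)
+\sum_{I}\int q_I(x,x'_I)\big(f(x'_I,x_{I^c})-f(x)\big)\ud x'_I .
\end{equation}
Here $I$ runs over the nonempty sets of coordinates, the functions
$a_{ij},b_i,q_I$ are real trigonometric polynomials, the matrix $a(x)$
is everywhere positive definite, and $q_I\ge0$. A \emph{trigonometric
model} is such a generator together with a trigonometric polynomial $h$.
It is a \emph{trigonometric diffusion} if all $q_I$ vanish. It is
\emph{rational} if all sine and cosine coefficients are rational.
\end{definition}

The last term in~\eqref{eq:gen} \emph{resets} the coordinates in $I$ at
random times. By Doeblin's condition and elliptic regularity, a
trigonometric generator has a unique invariant density, this density is
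smooth, and the law of $X_t$ converges to it in total variation from
every prior. A \emph{two-class model} lives on $\{0,1\}\times\T^d$. Its
first coordinate is constant in time, and each of the two tori carries a
trigonometric model.

\subsection{Preliminaries}

\noindent\textbf{Duality:}
Fix $T>0$. For a signed measure $\mu$, let $\sigma^\mu$ solve the Zakai
equation
\begin{equation}\label{eq:zakai}
\sigma^\mu_t(f)=\mu(P_tf)
+\int_0^t\sigma^\mu_\tau(h\,P_{t-\tau}f)^\top\ud Z_\tau
\end{equation}
under the reference measure that makes $Z$ a Wiener process. The
control-to-state map $\cL$ of the dual BSDE has the adjoint
$\cL^\dagger\mu=(\{\sigma^\mu_t(h)\}_{t\le T},\,\mu(1))$;
see~\cite[Proposition~1]{KM19}. Since
$\sigma^\mu_T(1)=\mu(1)+\int_0^T\sigma^\mu_t(h)^\top\ud Z_t$, the null
space $\Nsp(\cL^\dagger)$ consists of the measures with
$\sigma^\mu_T(1)=0$. For a prior $\mu$, $\sigma^\mu_T(1)$ is the
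likelihood of the observations. Hence two priors give the same law of
$Z$ on $[0,T]$ exactly when their difference lies in
$\Nsp(\cL^\dagger)$.

\begin{definition}
The model is \emph{observable} if $\Nsp(\cL^\dagger)=\{0\}$. It
satisfies the \emph{Hermann--Krener condition} if finitely many
functions from $\cC$ form a smooth embedding of $\bS$ in a Euclidean
space. The filter is \emph{stable} if
$\mathsf E^\mu\|\pi^\mu_t-\pi^\nu_t\|_{\rm TV}\to0$ as $t\to\infty$ for
all priors $\mu\ll\nu$.
\end{definition}

This form of the Hermann--Krener condition is a strong one. It includes
the rank condition at every point and the separation of every pair of
points.

\medskip\noindent\textbf{Computability:}
A property is $\Sigma^0_1$, or recursively enumerable (r.e.), if it has
the form $\exists i\,\Phi$ with $\Phi$ decidable. It is $\Pi^0_2$ if it
has the form $\forall i\,\exists j\,\Phi$. Completeness refers to
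computable many-one reductions. We use three standard facts:
\begin{enumerate}
\item For every r.e.\ set $E\subset\Z$ there is an integer polynomial
$p$ such that $E$ is the set of integers $\lambda$ for which
$p(\lambda,\cdot)$ has an integer zero~\cite{Mat93}.
\item Halting on input $0$ is $\Sigma^0_1$-complete, and halting on
every input is $\Pi^0_2$-complete~\cite{So87}.
\item Programs can be translated effectively into counter machines with
a fixed number of counters~\cite{Mi67}.
\end{enumerate}

\section{Main result: Complexity of stochastic observability}
\label{sec:main}

\subsection{Exactness of the test}

The first theorem is proved in Appendix~\ref{ap:exact}.

\begin{theorem}\label{thm:exact}
Suppose that $X$ is an elliptic diffusion with real-analytic
coefficients on a compact real-analytic manifold without boundary and
that $h$ is real-analytic. Alternatively, suppose that $(\cA,h)$ is a
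trigonometric or two-class model. Then, for every $T>0$,
\[
\Nsp(\cL^\dagger)=\{\mu:\ \mu(f)=0\text{ for all }f\in\cC\}.
\]
In particular, the model is observable if and only if $\cC$ is dense in
$C(\bS)$, and this does not depend on $T$.
\end{theorem}

In dual terms, the conclusion reads $\overline{\Rsp(\cL)}=\overline\cC$.

\begin{remark}\label{rm:smooth}
Some hypothesis is needed. Take $X_t=X_0+t$ on $\T$ and a smooth nonzero
$h$ supported in a short arc. The model is observable for $T\ge2\pi$,
but every function in $\cC$ is constant outside the arc.
\end{remark}

\subsection{A phase-tracking model}\label{sec:pll}

The next construction turns a linear controllability problem on $\T^n$
into an observability problem on $\T^{n+2}$. Call an operator
\emph{trigonometric} if it has the form~\eqref{eq:gen}, with no sign
conditions, plus multiplication by a real trigonometric polynomial. The
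data are trigonometric operators
\[
B_0,\ B_1,\dots,B_l\quad(l\ge0),\qquad R_0,\dots,R_r
\]
on $\T^n$. Put $c_a:=R_a1$. We assume that
\begin{equation}\label{eq:dom}
B_0+\sum_{j=1}^lu_jB_j+\sum_{a=0}^rv_a(R_a-c_a)\
\text{ is a trigonometric generator whenever }|u_j|,|v_a|\le1 .
\end{equation}

The state is $(y,w,\theta)\in\T\times\T\times\T^n$. Write
\[
s=\sin(w-y),\qquad \psi=e^{\cos(w-y)},\qquad \chi_j=\cos(3jy),
\]
\[
B(y)=B_0+\sum_{j=1}^l\chi_{r+j}B_j,\qquad
\beta=\frac1{4n}\sum_{i=1}^n
\big(\chi_{r+l+2i-1}\cos\theta_i+\chi_{r+l+2i}\sin\theta_i\big).
\]
The model is
\begin{equation}\label{eq:pll}
\begin{aligned}
\cA&=\partial_y^2+2s\,\partial_y+\partial_w^2
+\beta\,(\partial_w^2-s\,\partial_w)+B(y)
+\sum_{a=0}^r\chi_a\big(s\,(R_a-c_a)+c_a\partial_w\big),\\
h&=(\cos y,\sin y).
\end{aligned}
\end{equation}
It is a trigonometric model by~\eqref{eq:dom} and the bound
$|\beta|\le\frac12$. The observed angle $y$ is a noisy phase-locked loop
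that tracks the hidden phase $w$. Information about $\theta$ reaches the
sensor only through $w$.

Let $\cG$ be the smallest closed subspace of $C^\infty(\T^n)$ that
contains $1$ and the range of every $R_a$, and is invariant under
$B_0,\dots,B_l$. For $l=0$ this is Kalman's controllable space for the
state operator $B_0$ and the input operators $R_a$, with the constants
added. Define
\[
\Lambda f(y,\theta):=\int\psi f\ud w .
\]

\begin{proposition}\label{prop:space}
For the model~\eqref{eq:pll}, the closure of $\cC$ in
$C^\infty(\T^{n+2})$ is
\begin{equation}\label{eq:space}
\{f:\ \Lambda f(y,\cdot)\in\cG\ \text{for all }y\}.
\end{equation}
The model always satisfies the Hermann--Krener condition. It is
observable if and only if $\cG$ is dense in $C(\T^n)$.
\end{proposition}

\begin{proposition}\label{prop:brownian}
Let $l=0$, and let $\rho$ be the invariant density of $B_0$. In the
stationary regime of~\eqref{eq:pll}, the process $y$ has the law of the
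stationary Brownian motion on $\T$ with generator $\partial_y^2$ if and
only if $R_a^*\rho=0$ for all $a$.
\end{proposition}

The proofs appear in Appendices~\ref{ap:space} and~\ref{ap:brownian}.

\subsection{Observability of diffusions}

For a polynomial family of linear systems or finite chains, the
unobservable parameter values form an algebraic set. For diffusions they
can be, for instance, the prime numbers. The following theorem is proved
in Appendix~\ref{ap:diffusion}.

\begin{theorem}\label{thm:diffusion}
Let $E\subset\Z$ be recursively enumerable. There is a rational
trigonometric diffusion $(\cA_0,h)$ on a torus, with
$h=(\cos y,\sin y)$, such that the models with generator
\[
\cA_\lambda=\cA_0+\lambda\,\partial_w,\qquad\lambda\in\R,
\]
have the following properties:
\begin{enumerate}
\item $(\cA_\lambda,h)$ satisfies the Hermann--Krener condition for
every $\lambda$;
\item $(\cA_\lambda,h)$ is unobservable if and only if $\lambda\in E$.
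\end{enumerate}
Both properties also hold for a family of \emph{reversible}
trigonometric diffusions whose Fourier coefficients are rational
polynomials in $\lambda$.
\end{theorem}

Choosing $E$ with a complement that is not r.e.\ gives:

\begin{corollary}\label{cor:undecidable}
For some fixed $d$, the observable rational trigonometric diffusions on
$\T^d$ do not form an r.e.\ set. In particular, observability is
undecidable. This remains true among reversible models that satisfy the
Hermann--Krener condition.
\end{corollary}

Thus any sufficient condition that is certified by a finite computation,
such as a rank condition on brackets of some finite order, misses some
observable diffusions.

\subsection{Degree of unsolvability}

For the full class of Definition~\ref{def:trig}, the upper and lower
bounds meet. The proof is in Appendix~\ref{ap:degree}.

\begin{theorem}\label{thm:degree}
For some fixed $d$, and also when $d$ is part of the input:
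\begin{enumerate}
\item observability of rational trigonometric models on $\T^d$ is
$\Pi^0_2$-complete;
\item filter stability of rational two-class models on
$\{0,1\}\times\T^d$ is $\Sigma^0_1$-complete.
\end{enumerate}
\end{theorem}

Both lower bounds use resets. By (i), neither the observable nor the
unobservable models in this class can be enumerated. By (ii), a stable
two-class filter always has a finite certificate, which is displayed
in~\eqref{eq:cert}, but the unstable ones cannot be enumerated.

\begin{remark}[One scalar sensor]\label{rm:scalar}
In every model constructed for Theorems~\ref{thm:diffusion}
and~\ref{thm:degree}, replacing $h$ by the scalar function
$4\sin y+\sin2y$ leaves $\Nsp(\cL^\dagger)$ unchanged
(Appendix~\ref{ap:scalar}). The conclusions on observability and
stability therefore hold with $m=1$.
\end{remark}

\section{Three-dimensional case}\label{sec:example}

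Take $n=1$, $l=r=0$, $B_0=2\partial_\theta^2$ and
$R_0=\lambda+\partial_\theta^2$. With independent Wiener processes
$V^1,V^2,V^3$, the model~\eqref{eq:pll} becomes
\begin{align*}
\ud y&=2\sin(w-y)\ud t+\sqrt2\ud V^1,\\
\ud w&=\big(\lambda-\beta\sin(w-y)\big)\ud t+\sqrt{2+2\beta}\ud V^2,\\
\ud\theta&=\sqrt{4+2\sin(w-y)}\ud V^3,
\end{align*}
where $\beta=\frac14(\cos3y\cos\theta+\cos6y\sin\theta)$. The parameter
$\lambda$ is the frequency of the tracked phase. Since
$R_0e_k=(\lambda-k^2)e_k$, Proposition~\ref{prop:space} shows that the
model is unobservable exactly when $\lambda\in\{1,4,9,\dots\}$.

The cancellation can be seen directly. For any smooth $\alpha(y)$,
\[
\cA^*(\alpha\,\psi\cos k\theta)
=\big(\alpha''-2k^2\alpha+(\lambda-k^2)\,s\,\alpha\big)\,\psi\cos k\theta .
\]
If $\lambda=k^2\neq0$, the densities $\alpha(y)\psi\cos k\theta$ are
preserved by $\cA^*$ and by multiplication by $h$, and they all have
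mass zero. The two priors proportional to $\psi\,(1\pm\cos k\theta)$
therefore give the same law of $Z$, although no two distinct initial
states do. In higher dimension, the equation $k^2=\lambda$ is replaced
by a system of quadratic Diophantine equations.

\section{Conclusion and Future Directions}\label{sec:conclusion}

The test obtained from duality characterizes observability of analytic
elliptic diffusions. It does not reduce to the Hermann--Krener
condition, and it has no algorithmic equivalent.

Three problems are left open. First, without resets we show that
observability is $\Pi^0_2$ and not r.e., but we do not determine its
exact degree. Second, we do not know whether filter stability is
decidable for two-class models without resets. Third, our diffusions
have state-dependent noise and the dimension is not optimized, so a
complete finite test may still exist for additive noise or in low
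dimension.

\begin{thebibliography}{99}\small

\bibitem{BCL04} P.~Baxendale, P.~Chigansky and R.~Liptser. Asymptotic
stability of the Wonham filter: ergodic and nonergodic signals.
\emph{SIAM J. Control Optim.} 43, 2004.

\bibitem{BT00} V.~D. Blondel and J.~N. Tsitsiklis. A survey of
computational complexity results in systems and control.
\emph{Automatica} 36, 2000.

\bibitem{DL84} J.~Denef and L.~Lipshitz. Power series solutions of
algebraic differential equations. \emph{Math. Ann.} 267, 1984.

\bibitem{Ga02} D.~Gamarnik. On deciding stability of constrained
homogeneous random walks and queueing systems. \emph{Math. Oper. Res.}
27, 2002.

\bibitem{HK77} R.~Hermann and A.~J. Krener. Nonlinear controllability
and observability. \emph{IEEE Trans. Automat. Control} 22, 1977.

\bibitem{In77} Y.~Inouye. On the observability of autonomous nonlinear
systems. \emph{J. Math. Anal. Appl.} 60, 1977.

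\bibitem{KO13} Y.~Kawano and T.~Ohtsuka. Observability at an initial
state for polynomial systems. \emph{Automatica} 49, 2013.

\bibitem{KM19} J.~W. Kim and P.~G. Mehta. A dual characterization of
observability for stochastic systems. arXiv:1909.12890, 2019.

\bibitem{KM22} J.~W. Kim and P.~G. Mehta. Duality for nonlinear
filtering I: Observability. arXiv:2208.06586, 2022.

\bibitem{Ma23} P.-F. Massiani, M.~Buisson-Fenet, F.~Solowjow,
F.~Di~Meglio and S.~Trimpe. Data-driven observability analysis for
nonlinear stochastic systems. arXiv:2302.11979, 2023.

\bibitem{Mat93} Yu.~V. Matiyasevich. \emph{Hilbert's Tenth Problem}.
MIT Press, 1993.

\bibitem{Me26} P.~G. Mehta. Duality theory for filter stability in
hidden Markov models. arXiv:2610.15085, 2026.

\bibitem{Mi67} M.~L. Minsky. \emph{Computation: Finite and Infinite
Machines}. Prentice-Hall, 1967.

\bibitem{Nu65} A.~E. Nussbaum. Quasi-analytic vectors. \emph{Ark. Mat.}
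6, 1965.

\bibitem{OY01} N.~O'Connell and M.~Yor. Brownian analogues of Burke's
theorem. \emph{Stochastic Process. Appl.} 96, 2001.

\bibitem{RP81} L.~C.~G. Rogers and J.~W. Pitman. Markov functions.
\emph{Ann. Probab.} 9, 1981.

\bibitem{SLL26} I.~O. Shevchenko, J.~Liu and X.~Liu. Global asymptotic
stability of homogeneous polynomial vector fields is undecidable.
arXiv:2610.12434, 2026.

\bibitem{So87} R.~I. Soare. \emph{Recursively Enumerable Sets and
Degrees}. Springer, 1987.

\bibitem{vH09} R.~van Handel. Observability and nonlinear filtering.
\emph{Probab. Theory Related Fields} 145, 2009. Numbering as in
arXiv:0708.3412.

\bibitem{vH09b} R.~van Handel. The stability of conditional Markov
processes and Markov chains in random environments. \emph{Ann. Probab.}
37, 2009.

\end{thebibliography}

\appendix

\section{Proofs of the statements}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{ap:exact}

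\noindent\textbf{Step 1: Chaos expansion.}
Iterating~\eqref{eq:zakai} gives the Wiener chaos expansion of
$\sigma^\mu_T(1)$, which converges because $h$ is bounded. Its kernels
are continuous. Hence $\mu\in\Nsp(\cL^\dagger)$ if and only if
\begin{equation}\label{eq:moments}
\mu\big(P_{t_1}h_{i_1}P_{t_2}h_{i_2}\cdots P_{t_n}h_{i_n}1\big)=0
\end{equation}
for all $n\ge0$, all indices, and all $t_j\ge0$ with $\sum_jt_j\le T$.
The semigroup is differentiable on $C^\infty(\bS)$.
Differentiating~\eqref{eq:moments} at $t_1=\dots=t_n=0$ shows that such
a $\mu$ annihilates $\cC$.

For the converse it suffices to show that the uniform closure
$\overline\cC$ is invariant under $P_t$. It is invariant under each
$h_i$, so it then contains all the functions in~\eqref{eq:moments}. Fix
$f\in\cC$ and a measure $\mu$ that annihilates $\cC$. By the Hahn--Banach
theorem, we need to prove that $\mu(P_tf)=0$.

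\medskip\noindent\textbf{Step 2: Two bounds.}
There is a constant $K$ with
\begin{equation}\label{eq:growth}
\|\cA^nf\|_\infty\le K^{n+1}n^{2n},\qquad n\ge1 .
\end{equation}
In the analytic case, apply Cauchy's estimates in finitely many complex
charts, shrinking the domain by a multiple of $1/n$ at each application
of $\cA$. In the trigonometric case, $\cA$ raises the degree $N$ of a
trigonometric polynomial by a bounded amount, and multiplies the
$\ell^1$ norm of its coefficients by at most $C(1+N)^2$.

Next write $\cA=\Delta+V$, where $\Delta$ is the Laplace--Beltrami
operator with the same principal symbol. Then
$\|Vu\|_2\le b(\|\nabla u\|_2+\|u\|_2)$ for some $b$. If
$\operatorname{Re}z\ge1$ and $\xi\ge0$, then
\[
|z^2+\xi^2|=|z+\ii\xi|\,|z-\ii\xi|\ge(\operatorname{Re}z)\max(1,\xi).
\]
By the spectral theorem, $(z^2-\Delta)^{-1}$ and
$\nabla(z^2-\Delta)^{-1}$ both have $L^2$ norm at most
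$1/\operatorname{Re}z$. A Neumann series shows that $(z^2-\cA)^{-1}$ is
holomorphic, with $L^2$ norm at most $2$, on the half-plane
$\operatorname{Re}z>4b+1$.

\medskip\noindent\textbf{Step 3: Uniqueness.}
The reset terms are bounded on every Sobolev space. Elliptic regularity
therefore gives $\|u\|_\infty\le C(\|u\|_2+\|\cA^ju\|_2)$ for some fixed
$j$. So $F(z):=\mu((z^2-\cA)^{-1}f)$ is bounded and holomorphic on the
half-plane. Since $\mu(\cA^if)=0$ for all $i$,
\[
F(z)=z^{-2n}\mu\big((z^2-\cA)^{-1}\cA^nf\big),\qquad n\ge1 .
\]
By~\eqref{eq:growth}, $|F(z)|\le K_1^{n+1}n^{2n}|z|^{-2n}$ for some
$K_1$. The choice $n=\lfloor|z|/(e\sqrt{K_1})\rfloor$ gives
$|F(z)|\le Ce^{-c|z|}$ with $c>0$. A nonzero bounded holomorphic
function on a half-plane satisfies
$\int\log|F(x+\ii t)|\,(1+t^2)^{-1}\ud t>-\infty$ on vertical lines.
Hence $F\equiv0$. For real $z$, $F(z)$ is the Laplace transform of
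$t\mapsto\mu(P_tf)$ at $z^2$. Thus $\mu(P_tf)=0$ for all $t$. \qed

\subsection{Proof of Proposition~\ref{prop:space}}\label{ap:space}

We begin with a lemma that is used again later.

\begin{lemma}\label{lem:harmonics}
Consider a trigonometric model on $\T\times\T\times\T^n$ with
$h=(\cos y,\sin y)$. Suppose that
\[
\hat\cA:=\psi\cA\psi^{-1}=\partial_y^2+\sum_{|j|\le J}e^{\ii jy}G_j,
\]
where the operators $G_j$ involve only $(w,\theta)$. Let $\cW$ be the
closure of $\psi\cC$ in $C^\infty$. Then $\cW$ is invariant under
$e^{\pm\ii y}$ and under every $G_j$, and it contains $e^{\ii jw}$ for
all $j\in\Z$. If $\cW$ also contains $e^{\ii w}e^{\ii\theta_i}$ for
every $i$, then the Hermann--Krener condition holds.
\end{lemma}

\begin{proof}
The space $\cW$ contains $\psi$ and is invariant under $\hat\cA$ and
$e^{\pm\ii y}$. Since
\[
e^{-\ii y}\hat\cA\,e^{\ii y}-\hat\cA=2\ii\,\partial_y-1,
\]
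it is invariant under $\partial_y$. It is then invariant under
$\hat\cA-\partial_y^2$ and under the iterated commutators of this
operator with $\partial_y$. These are $\sum_j(\ii j)^pe^{\ii jy}G_j$,
$p\ge0$. Inverting a Vandermonde matrix and multiplying by
$e^{-\ii jy}$ isolates each $G_j$.

The Taylor series $\psi(y+t,w)=\sum_pt^p\partial_y^p\psi/p!$ converges
in $C^\infty$, so these translates lie in $\cW$. Every Fourier
coefficient of $e^{\cos x}$ is positive. Integrating the translates
against $e^{\ii jt}$ therefore gives $e^{\ii j(w-y)}\in\cW$, and so
$e^{\ii jw}\in\cW$.

For the last claim, the $C^\infty$ closure of $\cC$ contains
$e^{\ii y}$, $\psi^{-1}$, $\psi^{-1}e^{\ii w}$ and
$\psi^{-1}e^{\ii w}e^{\ii\theta_i}$. Taking ratios recovers all the
coordinates, so these functions form an embedding. Embeddings of a
compact manifold are open in $C^1$, so nearby functions from $\cC$ form
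one too.
\end{proof}

\noindent\textbf{Step 1: Intertwining.}
We have $\psi\partial_y\psi^{-1}=\partial_y-s$,
$\psi\partial_w\psi^{-1}=\partial_w+s$ and $s_w=-s_y$. Substituting
in~\eqref{eq:pll} gives
\begin{equation}\label{eq:Ahat}
\hat\cA F=F_{yy}+F_{ww}+2(sF)_w+\beta\,(F_w+sF)_w+B(y)F
+\sum_a\chi_a\,(s\,R_aF+c_aF_w).
\end{equation}
The functions $\beta$ and $c_a$ do not depend on $w$. Integrating over
$w$ with $F=\psi f$ yields
\begin{equation}\label{eq:inter}
\Lambda\cA f=\big(\partial_y^2+B(y)\big)\Lambda f
+\sum_a\chi_aR_a\Lambda(sf).
\end{equation}
Hence the closed space~\eqref{eq:space} is invariant under $\cA$. It
contains $1$ and is invariant under multiplication by $h$. So it
contains the closure of $\cC$.

\medskip\noindent\textbf{Step 2: The reverse inclusion.}
Lemma~\ref{lem:harmonics} applies to~\eqref{eq:Ahat}. The terms
containing $s$ have $y$-frequencies $\pm1$ modulo $3$, and the other
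terms have frequencies divisible by $3$. Each summand of $\beta$ has its
own frequency. Thus, up to nonzero constants, the operators
$\cos\theta_i\,\partial_w^2$ and $\sin\theta_i\,\partial_w^2$ are among
the $G_j$. Applying them repeatedly to $e^{\ii jw}$ shows that
$e^{\ii jw}e_k\in\cW$ for all $j\ne0$ and all $k$. By Fourier expansion,
\begin{equation}\label{eq:meanzero}
\cW\text{ contains every smooth $F$ with }\textstyle\int F\ud w\equiv0 .
\end{equation}

Let $\cG'$ be the set of functions in $\cW$ that depend only on
$\theta$. It is closed and contains $1$. For $g\in\cG'$ we have
$G_0g=B_0g$ and $G_{3(r+j)}g=\frac12B_jg$, so $\cG'$ is invariant under
all the $B_j$. For an arbitrary $g\in C^\infty(\T^n)$, the function
$e^{\ii w}g$ lies in $\cW$ by~\eqref{eq:meanzero}. The coefficient of
$e^{\ii y}$ in $s$ is $\frac\ii2e^{-\ii w}$, so
$G_{3a+1}(e^{\ii w}g)$ equals $R_ag$ times a nonzero constant. (For
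$a=0$, the term $2(sF)_w$ contributes $\ii g_w=0$.) Therefore
$\cG\subset\cG'$.

Now let $f$ belong to~\eqref{eq:space}. Then $\psi f-\Lambda f\in\cW$
by~\eqref{eq:meanzero}. The Fourier coefficients of $\Lambda f$ in $y$
lie in $\cG$, so $\Lambda f\in\cW$ as well. Thus $\psi f\in\cW$, which
proves the first assertion.

\medskip\noindent\textbf{Step 3: Consequences.}
The Hermann--Krener condition follows from~\eqref{eq:meanzero} and the
lemma. If $\cG$ is dense in $C(\T^n)$, then $\cW$, and hence $\cC$, is
dense in $C(\T^{n+2})$. Otherwise some nonzero measure $u$ annihilates
$\cG$, and the nonzero measure $\psi\ud y\ud w\,u(\mathrm d\theta)$
annihilates $\cC$. Theorem~\ref{thm:exact} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:brownian}}\label{ap:brownian}

For a smooth $v=v(y,\theta)$, the adjoint of~\eqref{eq:inter} is
\begin{equation}\label{eq:interadj}
\cA^*(\psi v)=\psi\Big(v_{yy}+B_0^*v+s\sum_a\chi_aR_a^*v\Big).
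\end{equation}

\noindent\textbf{Sufficiency:}
If $R_a^*\rho=0$ for all $a$, then
$\cA^*(\alpha\psi\rho)=\alpha''\psi\rho$ for every smooth $\alpha(y)$.
So the forward semigroup acts on these densities by the heat semigroup
on $\alpha$, and $\psi\rho$ is invariant. Multiplication by a function
of $y$ also acts on $\alpha$ alone. The mass of $\alpha\psi\rho$ is a
fixed multiple of $\int\alpha\ud y$. Hence the stationary
finite-dimensional distributions of $y$ are those of Brownian motion.

\medskip\noindent\textbf{Necessity:}
Write the invariant density of $\cA$ as $\psi v$, where
$v=v(y,w,\theta)$ is smooth. Let $D$ be a noncommutative polynomial in
$\cA$ and $e^{\pm\ii y}$. Let $D^\circ$ be the same polynomial with
$\partial_y^2$ in place of $\cA$. If $y$ is a stationary Brownian
motion, differentiating its joint moments in time gives
\[
\int\psi v\;D1\ud y\ud w\ud\theta=\int D^\circ1\ud y .
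\]
The proof of Lemma~\ref{lem:harmonics} expresses $\psi^{-1}G_j\psi$ as
such a polynomial $D_j$. It is built from commutators of
$\hat\cA-\partial_y^2$, which vanishes when $\hat\cA$ is replaced by
$\partial_y^2$. So $D_j^\circ=0$. Taking $D=D_jD'$ with $D'$ arbitrary
shows that $\int v\,G_jF=0$ for all $F\in\psi\cC$, and hence for all
$F\in\cW$.

Choose the $G_j$ that is proportional to $\cos\theta_1\,\partial_w^2$.
By~\eqref{eq:meanzero} we get $\cos\theta_1\,v_{ww}=0$, so $v$ does not
depend on $w$. Now~\eqref{eq:interadj} applies, and its left side is
zero. The functions $1$ and $s$ are linearly independent in $w$, so
\[
v_{yy}+B_0^*v=0,\qquad \sum_a\chi_aR_a^*v=0 .
\]
By uniqueness of the invariant density of $\partial_y^2+B_0$, the first
equation makes $v$ a positive multiple of $\rho$. The $\chi_a$ are
linearly independent, so the second gives $R_a^*\rho=0$ for all $a$.
\qed

\subsection{Proof of Theorem~\ref{thm:diffusion}}\label{ap:diffusion}

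\noindent\textbf{Step 1: Quadratic equations.}
Take a Diophantine representation of $E$ and introduce a new unknown for
each product. This gives integer equations of degree at most two in
$k_2,\dots,k_n$ that are solvable with $k_2=\lambda$ exactly when
$\lambda\in E$. Homogenize them with a further unknown $k_1$, obtaining
quadratic forms $Q_2,\dots,Q_r$. Put $Q_0(k)=k_1k_2$ and
$Q_1(k)=k_1^2$. For real $\lambda$, consider
\begin{equation}\label{eq:dioph}
Q_0(k)=\lambda,\qquad Q_1(k)=1,\qquad Q_2(k)=\dots=Q_r(k)=0,
\qquad k\in\Z^n .
\end{equation}
The system is invariant under $k\mapsto-k$, so one may assume $k_1=1$.
It is therefore solvable if and only if $\lambda\in E$. The vector $k=0$
is never a solution.

\medskip\noindent\textbf{Step 2: The family $\cA_0+\lambda\partial_w$.}
Let $c_a$ be the right-hand sides in~\eqref{eq:dioph}. Take $l=0$ and
\[
R_a=c_a+Q_a(\partial_\theta),\qquad B_0=\kappa\Delta_\theta .
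\]
Condition~\eqref{eq:dom} holds for a large integer $\kappa$ that does
not depend on $\lambda$. Since $\chi_0=1$, the parameter
enters~\eqref{eq:pll} only through the term $\lambda\partial_w$. The
$e_k$ are eigenfunctions of $B_0$, and $R_ae_k=(c_a-Q_a(k))e_k$. Thus
$\cG$ is the closed span of those $e_k$ for which $k$ does not
solve~\eqref{eq:dioph}. Proposition~\ref{prop:space} gives (i) and (ii).

\medskip\noindent\textbf{Step 3: A reversible family.}
Increase $n$ by one, and impose $k_n^2=0$ on the new unknown. Rewrite
the system as
\begin{equation}\label{eq:dioph2}
k_1^2=1,\qquad p_1(k)=\dots=p_{r+1}(k)=0,
\end{equation}
where the $p_a$ are the quadratic forms $k_1k_2-\lambda k_1^2$,
$Q_2,\dots,Q_r$ and $k_n^2$. In this step
$\partial_i=\partial/\partial\theta_i$ and $\chi_j=\cos(5jy)$. Set
\[
\beta_i=\frac{\chi_{r+2i}\cos\theta_i+\chi_{r+2i+1}\sin\theta_i}{4n},
\qquad \beta=\sum_{i=2}^n\beta_i,\qquad
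\phi=\frac{\psi_{ww}}\psi=s^2-\cos(w-y),
\]
and define
\[
\hat\cA=\partial_y^2+(1+\beta)\partial_w^2
+\kappa(1+\lambda^2)\Delta_\theta
-(2+\beta)\,\phi\,(1+\partial_1^2)+\beta_1\partial_n^2
+s\sum_{a=1}^{r+1}\chi_a\,p_a(\partial).
\]
No coefficient depends on a variable in which its term differentiates,
so $\hat\cA$ is symmetric. For a large integer $\kappa$ it is elliptic
for all $\lambda$. Also $\hat\cA\psi=0$, because
$\psi_{yy}=\psi_{ww}=\phi\psi$. Hence $\cA=\psi^{-1}\hat\cA\psi$
generates a trigonometric diffusion that is reversible with respect to
$\psi^2$.

Suppose that $k$ solves~\eqref{eq:dioph2}. Then, for smooth $\alpha(y)$,
\[
\hat\cA(\alpha e_k)=\big(\alpha''-\kappa(1+\lambda^2)|k|^2\alpha\big)e_k .
\]
The smooth functions orthogonal to all $\alpha e_k$ therefore form a
space that is invariant under $\hat\cA$ and $h$. It contains $\psi$,
since $k\ne0$. So $\psi\cC$ is not dense, and the model is unobservable.

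It remains to show that nothing else is missing from $\cW$. The function
$\phi$ has $y$-frequencies $0,\pm1,\pm2$ and mean $\frac12$. By
Lemma~\ref{lem:harmonics}, $\cW$ is invariant under the following
operators, where $i\ge2$ and the signs are independent:
\[
e^{\pm\ii w}(1+\partial_1^2),\quad e^{\pm\ii w}p_a(\partial),\quad
e^{\pm\ii\theta_i}e^{\pm\ii w}(1+\partial_1^2),\quad
e^{\pm\ii\theta_i}\big(\partial_w^2-\tfrac12(1+\partial_1^2)\big),\quad
e^{\pm\ii\theta_1}\partial_n^2 .
\]
So the set of pairs $(j,k)$ with $e^{\ii jw}e_k\in\cW$ contains $(0,0)$
and is closed under three moves:
\begin{itemize}
\item[(a)] change $j$ by $\pm1$, if $k$ does not
solve~\eqref{eq:dioph2};
\item[(b)] change $k_i$ by $\pm1$ for some $i\ge2$, if $k_1^2\ne1$ or
$j\ne0$;
\item[(c)] change $k_1$ by $\pm1$, if $k_n\ne0$.
\end{itemize}
For (b), use the third operator followed by the first when $k_1^2\ne1$,
and the fourth operator otherwise.

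Moves (a) and (b) reach every pair with $j\ne0$ and $k_1=0$. Move (c)
then reaches every pair with $j\ne0$ and $k_n\ne0$, and (b) reaches
every pair with $j\neq0$. In particular the Hermann--Krener condition
holds. Finally, (a) reaches $(0,k)$ whenever $k$ is not a solution. If
$\lambda\notin E$, all modes are reached and the model is observable by
Theorem~\ref{thm:exact}. \qed

\subsection{Proof of Theorem~\ref{thm:degree}}\label{ap:degree}

\noindent\textbf{Step 1: A criterion for stability.}
Let $\bar\mu_0,\bar\mu_1$ be the invariant laws on the two classes of a
two-class model. We claim that the filter is stable if and only if $Z$
has different laws under $\mathsf P^{\bar\mu_0}$ and
$\mathsf P^{\bar\mu_1}$.

If the laws agree, take $\mu=\bar\mu_1$ and
$\nu=\frac12(\bar\mu_0+\bar\mu_1)$. At all times, $\pi^\mu_t$ gives
class $1$ probability $1$ and $\pi^\nu_t$ gives it probability
$\frac12$. The filter is unstable.

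If the laws differ, some bounded functional of the increments of $Z$ on
a finite interval has different stationary means in the two classes.
Under every prior, its time averages converge almost surely to the mean
for the true class. So the class is a function of the path of $Z$. Let
$\mu\ll\nu$. By martingale convergence, the mass that each of
$\pi^\mu_t$ and $\pi^\nu_t$ gives to the true class tends to one,
$\mathsf P^\mu$-a.s. Conditioned on a class, these measures are the
filters of a trigonometric model, started from the conditioned priors.
The two conditioned filters merge by~\cite[Sec.~6]{vH09b}: with white
noise observations, the filter is stable if the law of the signal
converges in total variation to a fixed invariant law from every prior.
This proves the claim.

\medskip\noindent\textbf{Step 2: Upper bounds.}
For a rational model, the rational combinations of the words
in~\eqref{eq:C} form an effectively enumerable set $\cC_{\mathbb Q}$ of
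rational trigonometric polynomials. Inequalities between such
polynomials are decidable by Tarski's procedure. By
Theorem~\ref{thm:exact}, the model is observable if and only if, for
every rational trigonometric polynomial $g$ and every integer $N\ge1$,
there is $f\in\cC_{\mathbb Q}$ with $\|f-g\|_\infty<1/N$. This is a
$\Pi^0_2$ condition.

By Step~1 and Theorem~\ref{thm:exact}, a two-class filter is stable if
and only if $\bar\mu_0(f)<\bar\mu_1(f)$ for some $f\in\cC_{\mathbb Q}$.
This is equivalent to the existence of $f\in\cC_{\mathbb Q}$, and of a
function $g$ that is a rational trigonometric polynomial on each class,
such that
\begin{equation}\label{eq:cert}
f+\cA g<0\ \text{ on class }0,\qquad f+\cA g>0\ \text{ on class }1 .
\end{equation}
In one direction, integrate~\eqref{eq:cert} against $\bar\mu_0$ and
$\bar\mu_1$. In the other, subtract a rational constant so that
$\bar\mu_0(f)<0<\bar\mu_1(f)$. By the Fredholm alternative, the equation
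$f+\cA g=\bar\mu_i(f)$ has a smooth solution on class $i$. Approximate
it in $C^2$ by a rational trigonometric polynomial. Hence stability is a
$\Sigma^0_1$ condition.

\medskip\noindent\textbf{Step 3: Machines as operators.}
Consider a possibly nondeterministic machine with states $1,\dots,H$ and
$\ell$ integer counters. A configuration is a vector
$k=(k_0,k_1,\dots,k_\ell)$, where $k_0$ is the state. An instruction
$(p,\gamma,v,p')$, with $p<H$, allows a move from state $p$ to state
$p'$ that adds $v\in\Z^\ell$ to the counters. The move requires the
guard $\gamma$, a Boolean combination of the conditions $k_i=0$. The
state $H$ is the halting state.

Work on $\T^{\ell+1}$, with coordinates $\theta_0,\dots,\theta_\ell$.
Let $\Pi_I$ denote averaging over the coordinates in $I$. The Fourier
projection $\Pi^\gamma$ onto the modes that satisfy $\gamma$ is an
integer combination of the $\Pi_I$. Associate with each instruction the
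operator
\[
f\longmapsto e^{\ii p\theta_0}\,\Pi^\gamma
\Big(e^{-\ii(v_1\theta_1+\dots+v_\ell\theta_\ell)}
\int e^{-\ii p'\theta_0}f\ud\theta_0\Big).
\]
Let $M$ be the sum of these operators and their complex conjugates. Then
$M$ is a rational trigonometric operator with $M1=0$. It consists of
reset terms with $0\in I$. For configurations $k$ and $k'$,
\[
Me_{\pm k'}=\sum_{k\to k'}e_{\pm k},\qquad
M^*e_{\pm k}=\sum_{k\to k'}e_{\pm k'},
\]
where the sums run over single moves. Both operators vanish on all other
modes. Put
\[
B^\kappa=\Delta_\theta+\kappa\sum_{I\ni0}(\Pi_I-\mathrm{Id}).
\]
This generator is diagonal in the Fourier basis. For $k_0\ne0$ its
eigenvalue is $-\delta(k)$, where $\delta(k)=|k|^2+2^\ell\kappa\ge2$. In
the next two steps, $\kappa$ is a positive integer that exceeds the sum
of the suprema of all the signed reset kernels in use.
Then~\eqref{eq:dom} holds.

\medskip\noindent\textbf{Step 4: Hardness of observability.}
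In~\eqref{eq:pll} take $B_0=B^\kappa$, and let the other $B_j$ be $M$
and the derivatives $\partial/\partial\theta_i$, $0\le i\le\ell$. Take
$r=0$, and let $R_0$ be the identity minus the projection onto the modes
with $1\le|k_0|<H$.

Call a mode $k$ \emph{good} if $|k_0|\notin\{1,\dots,H-1\}$, or if one
of $\pm k$ is a configuration from which $H$ can be reached. The closed
span of the good modes contains $1$ and the range of $R_0$, and it is
invariant under all the $B_j$. So it contains $\cG$. Conversely, $\cG$
is invariant under differentiation, so whenever it contains a
trigonometric polynomial it contains each of its monomials. The
coefficients in $Me_{k'}$ are positive. Induction on the number of moves
now shows that every good mode lies in $\cG$. By
Proposition~\ref{prop:space}, the model is observable if and only if $H$
can be reached from every configuration.

Given a deterministic counter program, build the following machine. It
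has two additional counters $k_1,k_2$, which change only by transfers
$\pm(1,-1)$. Thus $a=k_1+k_2$ is conserved.
\begin{itemize}
\item In the start state, the machine chooses a direction of transfer.
It transfers in that direction until $k_1=0$, adding one to the
program's input counter each time. It then runs the program.
\item From every state other than $H$, it may move to a clean-up state.
There it may make any transfer and change any program counter by $\pm1$.
It may return to the start state when all counters other than $k_1$ are
zero.
\end{itemize}
From every non-halting configuration, the machine can reach the start
state with $k_1=a$ and all other counters zero. From that configuration,
it can reach $H$ exactly when the program halts on input $|a|$. So the
model is observable if and only if the program halts on every input. The
construction is effective and the number of counters is fixed. This
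proves (i).

\medskip\noindent\textbf{Step 5: Hardness of stability.}
Now take a deterministic machine. Let
$k^0=(1,0,\dots,0),k^1,k^2,\dots$ be its finite or infinite run. Take
$l=r=0$ and
\[
B_0f=B^\kappa f+Mf+2\int f\cos\theta_0\ud\theta .
\]
Consider
\[
\rho=1+\sum_{j}\frac{e_{k^j}+e_{-k^j}}{\delta(k^0)\cdots\delta(k^j)} .
\]
The series converges in $C^\infty$, because $\delta\ge2$ and $|k^j|$
grows at most linearly. It has mass one, and $B_0^*\rho=0$ by
telescoping. So $\rho$ is the invariant density of $B_0$. Let $R$ be the
projection onto the modes with $|k_0|=H$. Then $R^*\rho\ne0$ if and only
if the machine halts.

Form the two-class model that uses~\eqref{eq:pll} with $R_0=0$ on class
$0$ and with $R_0=R$ on class $1$. By Proposition~\ref{prop:brownian},
the stationary process $y$ is a Brownian motion on class $0$. On class
$1$, it is a Brownian motion if and only if the machine does not halt.
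The laws of $y$ and $Z$ determine each other, since $h$ is injective in
$y$ and the independent noise $W$ has a nowhere vanishing characteristic
functional. By Step~1, the filter is stable if and only if the machine
halts. This proves (ii). \qed

\subsection{Proof of Remark~\ref{rm:scalar}}\label{ap:scalar}

Let $g=4\sin y+\sin2y$, and let $\cC'$ be the space~\eqref{eq:C} for
this sensor. Clearly $\cC'\subset\cC$. In all the models concerned,
$[[\cA,\alpha],g]=2g'\alpha'$ for smooth $\alpha(y)$. So $\cC'$ is
invariant under multiplication by each $g_j:=(g'\partial_y)^jg$.

The $g_j$ separate the points of $\T$. Suppose that they all agree at
$y_1$ and $y_2$. By analyticity, $g$ agrees along the two trajectories
of $\dot y=g'(y)$ that start there, and hence so does $|g'|$. The
function $g$ has exactly two critical points, with different values. So
if $g'(y_1)=0$, then $y_1=y_2$. Otherwise $g(y_1+t)=g(y_2\pm t)$ for
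small $t$, and thus for all $t$. An isometry of $\T$ that preserves $g$
preserves both $\sin y$ and $\sin2y$, so it is the identity. Again
$y_1=y_2$.

By the Stone--Weierstrass theorem, the uniform closure
$\overline{\cC'}$ is invariant under multiplication by $\cos y$ and
$\sin y$. It is invariant under $P_t$ by Appendix~\ref{ap:exact}, so its
smooth elements form an $\cA$-invariant space. Hence
$\cC\subset\overline{\cC'}$. By Theorem~\ref{thm:exact}, the two sensors
have the same unobservable measures. \qed

\end{document}
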